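\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title[Singular Values of Words in an Elliptic Matrix]{Singular Values of Words in an Elliptic Random Matrix with Generic Correlation: Unsolvability by Radicals and Exponential Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a Gaussian elliptic random matrix with parameter $\rho$. Alexeev and Tikhomirov expressed the limiting singular value distribution of $X^2$ by radicals. We determine all words in $X$ and $X^*$ for which the limiting Cauchy transform has such an expression for infinitely many $\rho$: they are the words that reduce trivially to $X$ or $X^2$. For each power $X^m$ with $m\ge3$ and all but finitely many $\rho$, we also prove that the $\mathcal R$-transform of the symmetrized distribution is not expressible by radicals, that the Cauchy transform has algebraic degree at least $2^m$, and that every linear recurrence with polynomial coefficients for the moments has order at least $2^{m-1}$. For $X^3$ both transforms are unsolvable whenever $0<|\rho|<1$. The main tool is a description of the monodromy near the Hermitian case by reversible logic gates.
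\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be an $N\times N$ matrix with standard real Gaussian entries. Assume that the vectors $(X_{ij},X_{ji})$, $i\le j$, are Gaussian and independent, and that $\mathbb E X_{ij}X_{ji}=\rho\in(-1,1)$ for $i\ne j$. This is Girko's elliptic ensemble \cite{Gi}. Fix a word $w$ of length $m\ge1$ in the letters $X$ and $X^*$, and put
$$W=N^{-m}ww^*,\qquad M_k(\rho)=\lim_{N\to\infty}\frac1N\,\mathbb E\Tr W^k,\qquad M(t)=\sum_{k\ge0}M_k(\rho)t^k .$$
The $M_k$ are polynomials in $\rho$ with integer coefficients. They are the even moments of the symmetrized limiting distribution $G$ of the singular values of $N^{-m/2}w$. The Cauchy transform of $G$ is $s_G(z)=M(z^{-2})/z$, and its $\mathcal R$-transform is defined by $\mathcal R_G(s_G(z))=z-1/s_G(z)$.

For $w=X$ the distribution $G$ is semicircular. For $w=X^2$, Alexeev and Tikhomirov \cite{AT} identified its even free cumulants with the Narayana polynomials of type B, and obtained
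\begin{equation}\label{eq:AT}
1+z\mathcal R_G(z)=\bigl(1-2(1+\rho^2)z^2+(1-\rho^2)^2z^4\bigr)^{-1/2}.
\end{equation}
Hence $M^2$ satisfies a cubic equation, and $s_G$ is \emph{expressible by radicals}: it is obtained from rational functions by arithmetic operations and extraction of roots. They also suggested extending their moment recursion to higher powers. We ask how far the explicit solution extends.

Call $w$ \emph{elementary} if it is an alternating product $VV^*VV^*\cdots$ of $l\ge1$ factors, where $V\in\{X,X^*,X^2,X^{*2}\}$. Then $ww^*=(VV^*)^l$, so the singular values of $w$ are the $l$-th powers of those of $X$ or $X^2$.

\begin{theorem}\label{th:words}
If $w$ is elementary, then $s_G$ is expressible by radicals for every $\rho$. For any other word $w$, this happens for at most finitely many $\rho$.
\end{theorem}

For powers the obstruction has exponential size. Recall that an algebraic function is expressible by radicals if and only if its monodromy group is solvable \cite{Kh}.

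\begin{theorem}\label{th:powers}
Let $w=X^m$ with $m\ge3$. For all but finitely many $\rho$ the following hold.
\begin{enumerate}
\item The alternating group $A_{2^m}$ is a subquotient of the monodromy group of $M$, and $M$ has degree at least $2^m$ over $\C(t)$.
\item Every nonzero linear differential operator with polynomial coefficients that annihilates $M$ has order at least $2^m-1$.
\item If polynomials $P_0,\dots,P_r$, not all zero, satisfy $\sum_{i=0}^rP_i(k)M_{k-i}(\rho)=0$ for all large $k$, then $r\ge2^{m-1}$.
\end{enumerate}
\end{theorem}

The two classical cases behave differently. At $\rho=0$ the moments are the Fuss--Catalan numbers $\frac1{mk+1}\binom{(m+1)k}{k}$ \cite{AGT}. At $\rho=1$ they are the Catalan numbers $\frac1{mk+1}\binom{2mk}{mk}$. Both sequences satisfy recurrences of order one, for every $m$. In the first case $M=1+tM^{m+1}$ has degree only $m+1$, although this trinomial is already unsolvable for $m\ge4$. In the second case $M$ has degree $2^m$, but it is a sum of radicals.

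The $\mathcal R$-transform comes from the inverse function of $s_G$ and needs a separate argument.

\begin{theorem}\label{th:R}
Let $w=X^m$ with $m\ge3$. For all but finitely many $\rho$, the function $\mathcal R_G$ is not expressible by radicals and has algebraic degree at least $(1-2/m)2^m$. If $m=3$, then for every $\rho$ with $0<|\rho|<1$ neither $\mathcal R_G$ nor $s_G$ is expressible by radicals.
\end{theorem}

The finite exceptional sets may depend on the word. They contain no transcendental number, because all the properties above are invariant under field automorphisms of $\C$.

Adhikari and Bose \cite{AB} gave the pairing formula for mixed moments of elliptic matrices. Dessertaine \cite{De} evaluated it for several families of words, including $X^aX^{*b}$. Algebraicity of the transforms is a special case of theorems of Shlyakhtenko and Skoufranis \cite{SS} and Anderson \cite{An}. Watanabe \cite{Wa} studies the monodromy of related fixed point equations, for periodic Jacobi matrices on trees with generic coefficients. We know of no earlier classification of solvable words, and of no earlier exponential bound on the order of recurrences for these moments.

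\section{Moments}

Put $n=2m$. Let $\sigma_j=1$ if the $j$-th letter of $ww^*$ is $X$, and $\sigma_j=-1$ if it is $X^*$. We extend $\sigma$ to $\Z$ with period $n$, so that $\sigma_{1-j}=-\sigma_j$. By \cite{AB} (see \cite{AT} for $w=X^2$),
\begin{equation}\label{eq:wick}
M_k(\rho)=\sum_d\rho^{\#\{\text{chords }(i,j)\text{ of }d\text{ with }\sigma_i=\sigma_j\}},
\end{equation}
where $d$ runs over the planar chord diagrams on the vertices $1,\dots,nk$. We use \eqref{eq:wick} to define $M$ for all complex $\rho$. With $\theta=(\rho-1)/(\rho+1)$, the weight of a chord $(i,j)$ is $(1+\theta\sigma_i\sigma_j)/(1-\theta)$.

Let $S$ be the cyclic shift $e_j\mapsto e_{j+1}$ of $\C^n$, and let $J=\diag(\sigma_j)$. Call a matrix \emph{odd} if its $(i,j)$ entry vanishes whenever $i-j$ is even. The next lemma is an instance of the usual matrix Dyson equation, see \cite{An}.

\begin{lemma}\label{lem:dyson}
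For $|\lambda|>3$ and $|\theta|<1$ there is an odd matrix $Y$, holomorphic in $(\lambda,\theta)$, such that
\begin{equation}\label{eq:dyson}
Y+Y^{-1}+\theta JYJ=\lambda S
\end{equation}
and
\begin{equation}\label{eq:trace}
\frac1n\Tr(\lambda SY)=M(t),\qquad t=(1-\theta)^m\lambda^{-n}.
\end{equation}
The series $M$ is algebraic over $\C(\rho,t)$.
\end{lemma}

\begin{proof}
Let the only possibly nonzero entry in row $j$ of $Y_l$ lie in column $j+2l+1$ modulo $n$. Let it be the sum over planar diagrams on $j+1,\dots,j+2l$ with chord weights $1+\theta\sigma_a\sigma_b$. Then $Y_0=S^{-1}$, and removal of the first chord gives
$$SY_{l+1}=\sum_{i=0}^l(Y_i+\theta JY_iJ)Y_{l-i}.$$
The entries of $Y_l$ are bounded by $8^l$. So $Y=\sum_l\lambda^{-2l-1}Y_l$ converges and satisfies
$$Y=\lambda^{-1}S^{-1}\bigl(1+(Y+\theta JYJ)Y\bigr),$$
which is \eqref{eq:dyson}. Only the terms $l=mk$ contribute to the trace, and they give \eqref{eq:trace}. The Jacobian of the last system in $Y$ is the identity at $\lambda^{-1}=0$. Hence $Y$ is algebraic, by the Jacobian criterion \cite[Proposition 2.4.2]{An}.
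\end{proof}

We will pass from special to general values of $\rho$ by the following standard fact.

\begin{lemma}\label{lem:spec}
Let $f\in\C[\rho][[t]]$ be algebraic over $\C(\rho,t)$. For $\rho$ outside a finite set, the branched coverings of the $t$-sphere defined by the functions $f_\rho$ are equivalent under orientation preserving homeomorphisms fixing $0$ and $\infty$. Let $H$ be their monodromy group and $d$ their degree. For every $\rho_0\in\C$, the function $f_{\rho_0}$ has degree at most $d$, and its monodromy group is a subquotient of $H$.
\end{lemma}

\begin{proof}
Let $P(\rho,t,y)$ be the irreducible polynomial of $f$. The field $\C(\rho)$ is algebraically closed in $\C(\rho)((t))$, so $P$ is absolutely irreducible over $\C(\rho)$. By the Bertini--Noether theorem \cite{FJ}, all but finitely many of its specializations are irreducible. Mark the points $0,\infty$ and the zeros of the leading coefficient and of the discriminant of $P$ in $y$. After finitely many more values of $\rho$ are removed, the marked points move without collisions. The coverings then form a locally trivial family over a connected base.

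The polynomial $P(\rho_0,t,y)$ is nonzero and annihilates $f_{\rho_0}$, which bounds the degree. Fix generic loops that realize all monodromy permutations of $f_{\rho_0}$. For $\rho$ close to $\rho_0$, each branch of $f_{\rho_0}$ is followed along these loops by a nonempty cluster of branches of $f_\rho$. Thus a subgroup of $H$ permutes the clusters and induces the monodromy group of $f_{\rho_0}$.
\end{proof}

\section{Reversible Gates}

This section concerns permutations of the cube $\F_2^m$, whose coordinates we index by $\Z_m$.

\begin{definition}
Let $f:\F_2^m\to\F_2$ be independent of $x_j$. The \emph{gate} $T_{j,f}$ is the involution $x\mapsto x+f(x)e_j$.
\end{definition}

Let $\Gamma$ be a group of permutations of $\F_2^m$ containing all translations, and put $\mathcal F_j=\{f:T_{j,f}\in\Gamma\}$. This is a vector space containing the constants. Conjugation by translations shows that it is closed under $f(x)\mapsto f(x+a)$.

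The first lemma is essentially the known fact that NOT, controlled NOT and Toffoli gates generate all even permutations \cite{CG,SPMH}. We include its short proof.

\begin{lemma}\label{lem:alt}
Let $m\ge3$, and let $I=-I\subset\Z_m\setminus\{0\}$ generate $\Z_m$. Suppose that each $\mathcal F_j$ contains all functions of the variables $x_{j+k}$, $k\in I$. Then $\Gamma\supseteq A_{2^m}$.
\end{lemma}

\begin{proof}
If $f$ and $h$ are independent of $x_j$ and $x_k$, then
\begin{equation}\label{eq:comm}
[T_{j,x_kf},T_{k,h}]=T_{j,fh}.
\end{equation}
Apply this with $f=1$ along paths in the connected Cayley graph of $I$. We obtain all the gates $T_{j,x_l}$, so $\Gamma$ contains the affine group of $\F_2^m$. That group is $3$-transitive and includes the permutations of coordinates. Since $|I|\ge2$, it follows that $\Gamma$ contains all gates given by monomials of degree two. For $m=3$ these are transpositions, and we are done.

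For $m\ge4$, induction using \eqref{eq:comm} with $\deg h=2$ gives all gates defined by monomials of degree $m-2$. The supports of $T_{0,x_2x_3\cdots x_{m-1}}$ and $T_{2,x_0x_1x_4\cdots x_{m-1}}$ share exactly one point, so their commutator is a $3$-cycle. By $3$-transitivity, $\Gamma$ contains every $3$-cycle.
\end{proof}

\begin{lemma}\label{lem:nonaffine}
If each $\mathcal F_j$ contains a function that is not affine, then $\Gamma$ is not solvable.
\end{lemma}

\begin{proof}
Taking differences $f(x+a)+f(x)$ repeatedly, we find in $\mathcal F_j$ a polynomial of degree exactly two. The linear parts of its differences form the row space of a nonzero alternating matrix. So the space $\mathcal L_j$ of linear forms in $\mathcal F_j$ has dimension at least two.

Choose $j$ with $\dim\mathcal L_j$ minimal. Gaussian elimination gives indices $i,k$ and forms $\ell_i,\ell_k\in\mathcal L_j$ that restrict to $x_i,x_k$ on the three-dimensional space $V=\langle e_i,e_j,e_k\rangle$. If $\ell\in\mathcal L_k$ and $\ell(e_j)=0$, then $[T_{j,\ell_k},T_{k,\ell}]=T_{j,\ell}$. Therefore
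$$\{\ell\in\mathcal L_k:\ell(e_j)=0\}\subseteq\{\ell\in\mathcal L_j:\ell(e_k)=0\}.$$
The right side has dimension $\dim\mathcal L_j-1$. By minimality the two sides are equal, and the left side is a proper subspace of $\mathcal L_k$. Thus $\mathcal L_k$ contains $\ell_i$ and a form that is nonzero at $e_j$, so $\mathcal L_k|_V=\langle x_i,x_j\rangle$. In the same way $\mathcal L_i|_V=\langle x_j,x_k\rangle$. The corresponding gates preserve $V$ and induce all six elementary matrices. These generate the unsolvable group $GL_3(\F_2)$.
\end{proof}

\section{Branch Points}

Here we prove Theorems \ref{th:words} and \ref{th:powers} by perturbing the Hermitian case $\theta=0$. Put
$$\zeta=e^{\pi i/m},\qquad \hat\sigma_k=\frac1n\sum_{j=1}^n\sigma_j\zeta^{jk},\qquad q_k=|\hat\sigma_k|^2-|\hat\sigma_{k+m}|^2 .$$
From now on matrix entries refer to the Fourier basis, indexed by $\Z_n$. In this basis $S=\diag(\zeta^k)$ and $J_{ab}=\hat\sigma_{a-b}$, and a matrix $A$ is odd if and only if $A_{a+m,b+m}=-A_{ab}$.

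For $\theta=0$, equation \eqref{eq:dyson} has the odd solutions $D=\diag(g_k)$, where
\begin{equation}\label{eq:g}
g_k=\tfrac12\Bigl(\lambda\zeta^k-(-1)^{x_k}\sqrt{\lambda^2\zeta^{2k}-4}\Bigr),\quad g_{k+m}=-g_k\qquad(0\le k<m)
\end{equation}
and $x\in\F_2^m$. Fix a generic base point $\lambda_*$ with $|\lambda_*|>3$. Choose the roots there so that $x=0$ gives the solution of Lemma \ref{lem:dyson}. For $0\le j<m$, fix a small disc $\Delta_j$ around $2\zeta^{-j}$, and a path from $\lambda_*$ to its boundary that avoids $0$ and all points $2\zeta^k$. The labels $x$ are carried along these paths.

\begin{lemma}\label{lem:gates}
There are functions $b_j(x,\theta)$, holomorphic near $\theta=0$ and independent of $x_j$, with $b_j(x,0)=2\zeta^{-j}$ and the following property. For small $\theta$, the function $M$ has $2^m$ distinct branches $M^{(x)}$. For each $j$ and $b$, some monodromy permutation preserves this set of branches and acts on it as $T_{j,f}$, where $f$ is the indicator of $\{x:b_j(x,\theta)=b\}$.
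\end{lemma}

\begin{proof}
Regard \eqref{eq:dyson} as an equation in the space of odd matrices. At $\theta=0$ and $Y=D$, its derivative in $Y$ multiplies the $(a,b)$ entry by $1-1/(g_ag_b)$. We have
\begin{equation}\label{eq:diff}
(g_a-g_b)\Bigl(1-\frac1{g_ag_b}\Bigr)=\lambda(\zeta^a-\zeta^b).
\end{equation}
So for $\lambda\ne0$ the multiplier vanishes only if $a=b$ and $g_a=\pm1$. By the implicit function theorem, all $2^m$ solutions persist for small $\theta$ along the paths and the circles $\partial\Delta_j$.

At $\lambda=2\zeta^{-j}$ the only degenerate coordinate is $y=Y_{jj}=-Y_{j+m,j+m}$, whose value is $1$. The derivative of the $(j,j)$ equation in $\lambda$ is nonzero. Hence, for each choice of the $x_k$ with $k\ne j$, we can solve for $\lambda$ and the other entries as holomorphic functions of $(y,\theta)$ near $(1,0)$. For $\theta=0$ we get $\lambda=\zeta^{-j}(y+1/y)$. For small $\theta$, the map $y\mapsto\lambda$ is therefore a double covering of $\Delta_j$ with a single critical value, which we call $b_j(x,\theta)$. A loop that follows the $j$-th path and encircles only the critical value $b$ exchanges $x$ and $x+e_j$ exactly when $b_j(x,\theta)=b$.

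Define $M^{(x)}$ as the trace \eqref{eq:trace} of the solution labelled $x$. The circle $\partial\Delta_j$ acts as translation by $e_j$, so every $M^{(x)}$ is a continuation of $M^{(0)}=M$. For $\theta=0$,
\begin{equation}\label{eq:herm}
M^{(x)}=\frac1m\sum_{k=0}^{m-1}\lambda\zeta^kg_k .
\end{equation}
These functions are distinct, because the square roots in \eqref{eq:g} have disjoint sets of branch points. They remain distinct for small $\theta$. Finally, the loops can be moved slightly to avoid the singularities of all other branches of $M$.
\end{proof}

Let $\Gamma$ be the group generated by the gates of Lemma \ref{lem:gates}. It contains the translations and is a subquotient of the monodromy group of $M$. Suppose that
$$b_j(x,\theta)=2\zeta^{-j}+\theta^p\delta(x)+O(\theta^{p+1}).$$
For small $\theta\ne0$, each level set of $\delta$ is a union of level sets of $b_j(\cdot,\theta)$. Its indicator therefore belongs to $\mathcal F_j$. We will use this with $p=1$ and $p=2$.

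Put $I=\{k:1\le k\le m-1,\ q_k\ne0\}\subset\Z_m$. Since $q_{m-k}=-q_k$, we have $I=-I$ and $m/2\notin I$. In particular, $I$ is empty or has at least two elements.

\begin{lemma}\label{lem:first}
For small $\theta\ne0$, the space $\mathcal F_j$ contains all functions of the variables $x_{j+k}$, $k\in I$.
\end{lemma}

\begin{proof}
The off-diagonal entries of $Y$ are $O(\theta)$, so $(Y^{-1})_{jj}=1/y+O(\theta^2)$. The $(j,j)$ entry of \eqref{eq:dyson} then gives
\begin{equation}\label{eq:first}
\zeta^jb_j(x,\theta)=2+\theta(JDJ)_{jj}+O(\theta^2),\qquad (JDJ)_{jj}=\sum_{k=0}^{m-1}q_kg_{j+k},
\end{equation}
with $D$ evaluated at $\lambda=2\zeta^{-j}$. By \eqref{eq:g}, we get $\delta(x)=a_0+\sum_{k\in I}a_k(-1)^{x_{j+k}}$ with $a_k\ne0$ for $k\in I$. Choose $c\in\C$ such that $\operatorname{Re}(ca_k)\ne0$ for all $k\in I$. The set where $\operatorname{Re}(c\delta)$ is maximal is a level set of $\delta$, and it is defined by prescribing the values of $x_{j+k}$, $k\in I$. The translates of its indicator span all functions of these variables.
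\end{proof}

\begin{example}\label{ex:power}
Let $w=X^m$. Then $|\hat\sigma_k|^2=(m\sin\frac{\pi k}{2m})^{-2}$ for odd $k$, and $\hat\sigma_k=0$ for even $k$. For odd $m$ this gives $q_1>0$. For even $m$ it gives
$$m^2q_1=\sin^{-2}\frac{\pi}{2m}-\cos^{-2}\frac{\pi}{2m},$$
which vanishes only for $m=2$. Thus $1\in I$ for every $m\ge3$.
\end{example}

\begin{proof}[Proof of Theorem \ref{th:powers}]
By Example \ref{ex:power} and Lemmas \ref{lem:alt} and \ref{lem:first}, the covering defined by $M$ has two properties for small $\theta\ne0$.
\begin{itemize}
\item[(a)] There is a set $B$ of $2^m$ branches whose stabilizer induces on $B$ a group containing $A_{2^m}$.
\item[(b)] Some product $\gamma$ of local monodromies at distinct points of $\C\setminus\{0\}$ acts on $B$ as an involution without fixed points.
\end{itemize}
For (b) take the circle $\partial\Delta_0$, and note that $\lambda\mapsto t$ is injective on $\Delta_0$. By Lemma \ref{lem:spec}, both properties hold for all but finitely many $\rho$. Property (a) proves the first statement.

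The linear relations over $\C$ among the branches in $B$ form an $A_{2^m}$-invariant subspace of $\C^B$. By $2$-transitivity, the only proper nonzero invariant subspaces are the constant vectors and the vectors with sum zero. Since the branches are distinct, every relation is a constant vector. So the span of $B$ has dimension at least $2^m-1$, and $\gamma-1$ has rank $2^{m-1}$ on it. An operator that annihilates $M$ annihilates all its branches, which proves the second statement.

Now consider a recurrence of order $r$. After multiplying it by a polynomial in $k$, we may assume that it holds for all $k\ge0$, with $M_k=0$ for $k<0$. Then $M$ is annihilated by $\sum_it^iP_i(t\frac d{dt}+i)$. If this operator has order $d$, its leading coefficient is $t^da(t)$ with $\deg a\le r$.

At a point where the leading coefficient vanishes to order $\nu$, the operator has index $d-\nu$ on holomorphic germs \cite{Ma}. It thus has at least $d-\nu$ independent holomorphic solutions there, and the local monodromy $\gamma'$ satisfies $\operatorname{rank}(\gamma'-1)\le\nu$ on the solution space. This rank is subadditive under products. By (b),
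$$2^{m-1}\le\operatorname{rank}(\gamma-1)\le\deg a\le r,$$
as claimed.
\end{proof}

To classify all words we must treat those with $I=\emptyset$, for which the first order gives no information.

\begin{lemma}\label{lem:struct}
Suppose that $I=\emptyset$ and $w$ is not elementary. Then $q_k=0$ for all $k$, and there is $r\ge1$ with $2r\mid m$ such that $\hat\sigma_k=0$ unless $k\equiv r\pmod{2r}$.
\end{lemma}

\begin{proof}
Put $\omega=\zeta^{2k}$ and $E=E(\omega)=\sum_{l\in\Z_m}\sigma_{2l}\omega^l$. The relation $\sigma_{1-j}=-\sigma_j$ gives $n\hat\sigma_k=E-\zeta^k\bar E$ and $n\hat\sigma_{k+m}=E+\zeta^k\bar E$. Hence
$$n^2q_k=-2\zeta^{-k}(E^2+\omega\bar E^2).$$
If $q_k=0$ and $E\ne0$, then $-\omega=(E/\bar E)^2$ is a square in $\mathbb Q(\omega)$. If the order of $\omega$ is odd or divisible by $4$, this is impossible: $-\omega$ then generates the group of roots of unity of $\mathbb Q(\omega)$, which has even order.

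Let $d$ be the largest odd divisor of $m$. We have shown that $E(\omega)\ne0$ implies $\omega=1$ or $\omega^d=-1$. By Fourier inversion, $\sigma_{2l}+\sigma_{2l+2d}=2E(1)/m$ for all $l$. If $E(1)\ne0$, then all $\sigma_{2l}$ are equal, so $\sigma$ alternates and $w$ is elementary. Therefore $E(1)=0$. It follows that $q_0=0$ and $\sigma_{j+2d}=-\sigma_j$ for all $j$. Consequently $m=2dr$ for an integer $r$, and $\hat\sigma_k\ne0$ requires $\zeta^{2dk}=-1$, that is, $k\equiv r\pmod{2r}$.
\end{proof}

\begin{lemma}\label{lem:second}
Suppose that $I=\emptyset$ and $w$ is not elementary. For small $\theta\ne0$, each $\mathcal F_j$ contains a function that is not affine.
\end{lemma}

\begin{proof}
We first compute the second order term of $b_j$. Put $\Sigma=JDJ$. By Lemma \ref{lem:struct} and \eqref{eq:first}, $\Sigma$ has zero diagonal for every odd diagonal matrix $D$. Keep $Y_{jj}=y$ fixed and write $Y=D+\theta H+O(\theta^2)$. By \eqref{eq:dyson} and \eqref{eq:diff}, the first order corrections to $\lambda$ and to the diagonal vanish, and
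$$H_{ab}=-\Sigma_{ab}\frac{g_a-g_b}{\lambda(\zeta^a-\zeta^b)}\qquad(a\ne b).$$
At $y=1$, the coefficient of $\theta^2$ in the $(j,j)$ entry of the left side of \eqref{eq:dyson} is
\begin{align*}
\sum_{a\ne j}\frac{H_{ja}H_{aj}}{g_a}+(JHJ)_{jj}
=-\frac1\lambda\biggl(\sum_{a\ne j}\frac{\Sigma_{ja}\Sigma_{aj}}{\zeta^j-\zeta^a}+\sum_{a\ne b}J_{ja}\Sigma_{ab}J_{bj}\frac{g_a-g_b}{\zeta^a-\zeta^b}\biggr),
\end{align*}
where $\lambda=2\zeta^{-j}$. If the $n$ variables $g_a$ are treated as independent, the bracket is the derivative in $g_j$ of the cubic form
$$\sum_{a\in\Z_n}g_a\Psi_a,\qquad \Psi_a=\sum_{b\ne a}\frac{\Sigma_{ab}\Sigma_{ba}}{\zeta^a-\zeta^b}.$$
The substitution $g_k\mapsto g_{k+1}$ multiplies this form by $\zeta$. In particular, $g_k\mapsto-g_{k+m}$ leaves it unchanged. Now impose $g_{k+m}=-g_k$. Then $\Psi_{a+m}=-\Psi_a$, the form becomes $C=2\sum_{a=0}^{m-1}g_a\Psi_a$, and
\begin{equation}\label{eq:second}
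b_j(x,\theta)=2\zeta^{-j}-\frac{\theta^2}4\,\frac{\partial C}{\partial g_j}+O(\theta^3).
\end{equation}

Next we show that some $\Psi_a$ contains a mixed term $g_bg_c$ with $0\le b<c<m$. Put $L=JS^{-1}J$. Symmetrization in $a$ and $b$ gives
$$-2\sum_{a\in\Z_n}\zeta^{-a}\Psi_a=\sum_{a\ne b}\zeta^{-a-b}\Sigma_{ab}\Sigma_{ba}=\Tr(LDLD).$$
If there were no mixed terms, the polarization $\Tr(LDLD')$ would depend only on the product $DD'$. Compare the odd pairs $(D,D')=(S,S)$ and $(S^3,S^{-1})$. In the original basis $L=\diag(\sigma_j\sigma_{j+1})S^{-1}$, so we would get
$$n=\sum_{j=1}^n\sigma_j\sigma_{j+1}\sigma_{j+2}\sigma_{j+3}.$$
Every term would equal $1$, and $\sigma_j\sigma_{j+2}$ would be constant. Since $\sigma_0=-\sigma_1$, the sequence $\sigma_1,\sigma_2,\dots$ would be, up to sign, $+-+-\cdots$ or $++--\cdots$. Then $w$ would be elementary, a contradiction.

By Lemma \ref{lem:struct}, $\Psi_a$ involves only variables with indices congruent to $a+r$ modulo $2r$. So our mixed term has $b\equiv c\equiv a+r\pmod{2r}$. The monomial $g_ag_bg_c$ therefore occurs in $g_a\Psi_a$ and in no other summand of $C$. By the shift symmetry, $\partial C/\partial g_j$ contains both
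$$g_{j+b-a}\,g_{j+c-a}\qquad\text{and}\qquad g_{j+a-b}\,g_{j+c-b}.$$
Each is a product of two distinct variables other than $g_j$. The two monomials differ, as their indices modulo $2r$ show.

By \eqref{eq:g}, the coefficient $\delta(x)$ of $\theta^2$ in \eqref{eq:second} thus has at least two nonconstant characters in its Fourier expansion on $\F_2^m$. If all its level sets had affine indicators, it would have the form $\alpha+\beta(-1)^{\ell(x)}$ with $\ell$ linear. Hence the indicator of some level set is not affine.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:words}]
Suppose that $w$ is not elementary. For small $\theta\ne0$, each $\mathcal F_j$ contains a function that is not affine. This follows from Lemma \ref{lem:first} if $|I|\ge2$, and from Lemma \ref{lem:second} otherwise. By Lemma \ref{lem:nonaffine} the monodromy group of $M$ is not solvable. Lemma \ref{lem:spec} extends this to all but finitely many $\rho$.

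Suppose that $w$ is elementary, with $ww^*=(VV^*)^l$. The moment series $M_V$ of $V$ is the Catalan series or is determined by \eqref{eq:AT}, so it is expressible by radicals. The same is true of $M$, because $M(t^l)=\frac1l\sum_{\omega^l=1}M_V(\omega t)$.
\end{proof}

\begin{remark}
For $w=X^2$ one finds $C=g_0g_1^2-ig_0^2g_1$. At $\lambda=2$ we have $g_1^2-2ig_1=-1$ for both choices of $g_1$. So \eqref{eq:second} gives $b_0=2+\theta^2/4+O(\theta^3)$ on all sheets, in agreement with the spectral edge computed from \eqref{eq:AT}.
\end{remark}

\section{Free Cumulants}

We turn to Theorem \ref{th:R}. Let $c_k$ be the free cumulants of $G$, and put $K(u)=1+\sum_{k\ge1}c_{2k}u^k$. Then $z\mathcal R_G(z)=K(z^2)-1$ and
\begin{equation}\label{eq:K}
K(u)=M(t),\qquad u=tM(t)^2 .
\end{equation}
In particular $\C(u,K)=\C(t,M)$. The functions $K$ and $\mathcal R_G$ have the same degree, since $\sqrt u\notin\C((u))$. One of them is expressible by radicals if and only if the other is.

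At $\rho=1$, each of the $2^m$ branches \eqref{eq:herm} is $O(|t|^{-1/m})$ as $t\to0$. So $u$ has at least $(1-2/m)2^m$ zeros on the Riemann surface of $M$, counted with multiplicity. With Lemma \ref{lem:spec} this proves the bound on the degree.

By the same lemma, it remains to find one unsolvable specialization of $K$ for each $m\ge4$, and to treat $m=3$ for all $0<|\rho|<1$. As in Ritt's work \cite{Ri}, we use the correspondence between systems of blocks and factorizations of a covering. We also use two classical facts. A primitive group containing a transposition is symmetric, and a primitive solvable group has prime power degree.

\begin{lemma}\label{lem:46}
If $m=4$ or $m\ge6$, then $K$ is expressible by radicals for at most finitely many $\rho$.
\end{lemma}

\begin{proof}
Put $y=1/K$. At $\rho=0$, the equation $M=1+tM^{m+1}$ becomes $u=y^{m-2}(1-y)$. This polynomial has degree $m-1$, and its monodromy group contains an $(m-2)$-cycle and a transposition. The group is therefore $S_{m-1}$, which is unsolvable for $m\ge6$.

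For $m=4$ we apply Lemma \ref{lem:spec} to $K(\rho^{-4}u)$, whose coefficients are polynomials in $1/\rho$. At $1/\rho=0$ only chords joining equal signs survive in \eqref{eq:wick}. The moments become those of $a^4b^4$, where $a,b$ are free standard semicircular elements. The moment series of $a^4$ has the inverse $t=(M^2-1)/(4M^4)$, by \eqref{eq:AT} at $\rho=1$. By multiplicativity of the $S$-transform \cite{NS}, the inverse for $a^4b^4$ is
$$t=\frac M{M-1}\Bigl(\frac{M^2-1}{4M^4}\Bigr)^2,\qquad\text{so}\qquad 16u=y^2(1-y)(1+y)^2 .$$
The critical points of this quintic are $0$, $-1$ and $(1\pm\sqrt{41})/10$. Its values there are $0$, $0$, $0.43\ldots$ and $0.09\ldots$. So the monodromy group has prime degree and contains a transposition. It is $S_5$.
\end{proof}

\begin{lemma}\label{lem:5}
If $m=5$ and $\rho=1$, then $K$ is not expressible by radicals.
\end{lemma}

\begin{proof}
Let $\omega=e^{2\pi i/5}$. Taking every fifth term of the Catalan series gives
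$$M=-\frac2{5v}\sum_{j\in\Z_5}\omega^{-j}y_j,\qquad y_j^2=1-\omega^jv,\qquad v^5=4^5t .$$
The Riemann surface $\mathcal Y$ of $M^2$ has degree $16$ over $t$. It is the quotient of the curve $(v,y_0,\dots,y_4)$ by the group of order $10$ generated by $(v,y_j)\mapsto(\omega v,y_{j+1})$ and $(v,y_j)\mapsto(v,-y_j)$. This group acts freely where $v\ne0,\infty$. Since $\C(\mathcal Y)=\C(u,K^2)$, it suffices to show that $u:\mathcal Y\to\mathbb P^1$ has unsolvable monodromy.

We have $y_j\to\epsilon_j$ as $v\to0$, and $y_j\sim\epsilon_j\omega^{3j}\sqrt{-v}$ as $v\to\infty$, for sign vectors $\epsilon$. Up to rotation and negation there are four such vectors: the constant one, and those with minus signs at $\{0\}$, $\{\pm1\}$ or $\{\pm2\}$. So the ramification of $t$ has type $(1,5,5,5)$ over both $0$ and $\infty$. There are eight more simple ramification points over $t=4^{-5}$. By the Riemann--Hurwitz formula, $\mathcal Y$ has genus one.

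Put $E(z)=\sum_j\epsilon_jz^j$. For $\epsilon$ nonconstant, $E$ does not vanish at primitive fifth roots of unity. At infinity,
$$M=-\frac{2\sqrt{-v}}{5v}\Bigl(E(\omega^2)-\frac{E(\omega)}{2v}-\frac{E(1)}{8v^2}+\cdots\Bigr).$$
Thus $u$ is finite and nonzero there for constant $\epsilon$. At the other three points $u\sim cE(\omega^2)^2v^4$, with a common constant $c\neq0$ and local parameter $1/v$. These are all the poles, so $\deg u=12$. Over $t=0$ the zeros of $u$ have orders $1,3,3,3$. Any other zero has even order, so there is exactly one more, and it is double.

The monodromy at $u=0$ therefore has cycle type $(1,2,3,3,3)$, and its cube is a transposition. Join two sheets if their transposition lies in the monodromy group. The components of this graph are blocks of a common size $b$, and the group contains $S_b$. Suppose that the group is solvable, so $b\le4$. The block containing the $2$-cycle and the block containing the fixed point are unions of cycles. This forces $b=3$.

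Hence $u$ factors through a map $\phi:\mathcal Y\to\mathcal Y'$ of degree $3$. It is ramified at the double zero, so $\mathcal Y'$ has genus zero. In a fibre of $\phi$ consisting of poles of $u$, the ramification indices are equal and divide both $3$ and $4$. So the three poles form one unramified fibre. Let $\chi$ be a local parameter at its image with $\chi^4=1/u$.

The differential
$$\eta=\frac{\sum_j\omega^jy_j}{y_0y_1y_2y_3y_4}\,dv$$
is a sum of holomorphic differentials of elliptic curves. It is invariant under our group, so it descends to a holomorphic differential on $\mathcal Y$. Its trace on the rational curve $\mathcal Y'$ vanishes. Thus the three values of $\eta/d\chi$ at the poles have sum zero.

At a pole $\eta\sim\pm E(\omega^4)\,d(1/v)$, so $(\eta/d\chi)^4=cE(\omega^4)^4E(\omega^2)^2$. For the three sign vectors these numbers are in the ratio $1:\varphi^{-2}:\varphi^2$, where $\varphi=(1+\sqrt5)/2$. We obtain $1+i^k\varphi^{-1/2}+i^l\varphi^{1/2}=0$ for some integers $k,l$. The imaginary part forces $k$ and $l$ to be even. But $(\varphi^{1/2}\pm\varphi^{-1/2})^2=\sqrt5\pm2\ne1$, a contradiction.
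\end{proof}

For the cube we compute the curve explicitly.

\begin{lemma}\label{lem:cube}
Let $m=3$ and $0<|\rho|<1$. Put $Q=(1+\rho\xi-2\xi^2)(1+\xi/\rho-2\xi^2)$. Then $K(u)$ is parametrized near $\xi=\rho$ by
\begin{equation}\label{eq:param}
u=\frac{\rho(\xi-\rho)(1-\rho\xi)\,Q}{4(1-\rho^2)^4\xi^2},\qquad K=\frac{2(1-\rho^2)\,\xi(1-\xi^2)}{\rho\,Q}.
\end{equation}
\end{lemma}

\begin{proof}
Each chord of a planar diagram joins vertices of opposite parity. Reverse the signs at even vertices in \eqref{eq:wick}. The period becomes $+-++-+$, and now chords joining equal signs have weight $1$ and the others have weight $\rho$. So $G$ is the law of $aba$, where $b=\rho a+\sqrt{1-\rho^2}\,c$ and $a,c$ are free standard semicircular elements.

Thus $aba=\rho a^3+\sqrt{1-\rho^2}\,aca$. Over the algebra generated by $a$, the element $aca$ is semicircular with covariance $f\mapsto a^2\tau(a^2f)$, where $\tau$ is the trace. Let $\mu$ be the semicircle law. The Dyson equation (compare \cite{LS}) gives, for large $z$,
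$$s_G(z)=\int\frac{d\mu(x)}{p(x)},\qquad p(x)=z-(1-\rho^2)\kappa x^2-\rho x^3,\qquad \kappa=\int\frac{x^2\,d\mu(x)}{p(x)}.$$
Write the roots of $p$ as $\alpha_j+1/\alpha_j$ with $\alpha_1,\alpha_2,\alpha_3$ small, and let $e_1,e_2,e_3$ be the elementary symmetric functions of the $\alpha_j$. Then $p(x)=\frac\rho{e_3}\prod_j(1-\alpha_jx+\alpha_j^2)$. Comparison of coefficients gives
\begin{gather*}
z=\frac\rho{e_3}\bigl((1-e_2)^2+(e_1-e_3)^2\bigr),\qquad e_1(1+e_2)=e_3(3-e_2),\\
(1-\rho^2)\kappa=-\frac\rho{e_3}(e_2+e_1e_3).
\end{gather*}
The Askey--Wilson integral \cite{AW} at $q=0$ states that, for $|\alpha_j|<1$,
$$\int\frac{d\mu(x)}{\prod_{j=1}^4(1-\alpha_jx+\alpha_j^2)}=\frac{1-\alpha_1\alpha_2\alpha_3\alpha_4}{\prod_{i<j}(1-\alpha_i\alpha_j)}.$$
Its coefficients of $\alpha_4^0$ and $\alpha_4^2$ yield
$$s_G=\frac{e_3}{\rho\,\Pi},\qquad \kappa=(1+e_1^2-e_2-e_1e_3)s_G,\qquad \Pi=1-e_2+e_1e_3-e_3^2 .$$

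Eliminate $e_1$ and put $y=e_3^2/(1+e_2)$. Then $\Pi=(1-e_2)(1+2y)$, and the two expressions for $\kappa$ give
$$(1-\rho^2)y\bigl(1+e_2+2y(3-e_2)\bigr)+\rho^2\bigl(e_2+y(3-e_2)\bigr)(1+2y)=0 .$$
This equation is linear in $e_2$. Since $u=s_G^2$ and $K=zs_G$, we find
$$e_2=-\frac{y(1+2\rho^2+6y)}{\rho^2+y-2y^2},\quad u=\frac{y(1+e_2)}{\rho^2\Pi^2},\quad K=\frac{(1-e_2)(1+e_2+4y)}{(1+e_2)(1+2y)}.$$
The substitution $y=\rho(\xi-\rho)/(2-2\rho\xi)$ turns these formulas into \eqref{eq:param}.
\end{proof}

For example, \eqref{eq:param} gives $c_2=1+4\rho^2$ and $c_4=2+32\rho^2+48\rho^4$.

\begin{proof}[Proof of Theorem \ref{th:R}]
Lemmas \ref{lem:spec}, \ref{lem:46} and \ref{lem:5} cover $m\ge4$. Let $m=3$ and $0<|\rho|<1$, and put $h=\rho+1/\rho$, so that $|h|>2$. By \eqref{eq:param}, $u$ is a nonzero constant multiple of
$$U(\xi)=\xi^{-2}-(h^2+2)+2h\xi+(2h^2+1)\xi^2-6h\xi^3+4\xi^4 .$$
We show that $U$ has no nontrivial factorization. An inner factor of degree $2$ would give an involution of the sphere preserving $U$. It would fix the poles $0$ and $\infty$, whose orders differ, so it would be $\xi\mapsto-\xi$. But $U$ is not even.

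Suppose that there is an inner factor of degree $3$. All poles of $U$ have even order, so the quadratic outer factor has a double pole. Hence $U=\phi^2+\mathrm{const}$ with $\phi=\xi^{-1}+a_0+a_1\xi+a_2\xi^2$. The coefficients of $\xi^{-1}$, $\xi$ and $\xi^4$ give $a_0=0$, $a_2=h$ and $a_2^2=4$, which is impossible.

So the monodromy group of $U$ is primitive of degree $6$, and is not solvable. Moreover $K\notin\C(u)$, since $K=1$ at $\xi=\rho$ and $K=-1$ at $\xi=1/\rho$, while $u$ vanishes at both points. Therefore $\C(u,K)=\C(\xi)$, and $K$ is not expressible by radicals.

It follows also that $\C(t,M)=\C(\xi)$. By \eqref{eq:K}, $t$ is a constant multiple of
$$\frac{(1-h\xi+\xi^2)\,Q^3}{\xi^4(1-\xi^2)^2}=\xi^{-4}(1+2h\xi+\cdots).$$
This function has degree $14$, with poles of orders $4,2,2,6$. It is not even, so as above it has no inner factor of degree $2$. If it has an inner factor of degree $7$, then $t=\phi^2+\mathrm{const}$, where $\phi$ has poles of orders $2,1,1,3$. The cube of the monodromy of $\phi$ at infinity is then a transposition, so the group of $\phi$ is $S_7$. If it has no such factor, the group of $t$ is primitive of degree $14$. In both cases $M$, and hence $s_G$, is not expressible by radicals.
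\end{proof}

\section{Conclusions}

For generic $\rho$, the solution of \cite{AT} is the only one of its kind: apart from trivial reductions, $X$ and $X^2$ are the only words whose singular value distributions have Cauchy transforms given by radicals. The nonlinear recursions suggested in \cite{AT} do exist for every word (Lemma \ref{lem:dyson}). For $X^m$ and generic $\rho$, however, any linear recurrence with polynomial coefficients has order exponential in $m$. The reason is that the coinciding branch points of the Hermitian case separate when $\rho$ moves away from $1$, and the loops around them act as controlled gates.

Three questions remain open here. We have not identified the exceptional values of $\rho$ for $m\ge4$. We have not found the exact generic degree of $M$, which is $2$, $6$, $14$ for $w=X$, $X^2$, $X^3$. Finally, our bound on recurrences concerns the moments, and we do not know whether it has an analogue for the free cumulants.

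\end{document}
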